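\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A_0}
\newcommand{\B}{\mathcal B}
\newcommand{\df}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}

\begin{document}

\title{Boundary Observability for Degenerate Kolmogorov-Type Equations with a Drift that Stops or Reverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\pt_t\varphi-U(t)x_2^\gamma\pt_{x_1}\varphi-\pt_{x_2}(x_2^\alpha\pt_{x_2}\varphi)=0$ on $\T\times(0,1)$ with Dirichlet conditions, where $0\le\alpha<1$, $q=\gamma/(2-\alpha)\ge1$, and $U$ is smooth with zeros of finite order. If $q$ is not an integer, the equation is observable from $x_2=1$ in time $T$ if and only if $U$ has a zero of order greater than $q-1$ in $[0,T)$. Thus for $\gamma=2$ and $0<\alpha<1$, observability fails as long as the flow keeps moving, and holds as soon as it has been at rest for one instant. For $q=1$ we compute the minimal time for every such $U$. For integers $q\ge2$ we bound it from both sides, with constants that we do not match. The proofs use a Carleman estimate on short time windows, a time-dependent complex deformation, and the exact high-frequency decay exponent of the evolution across zeros of $U$.

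\vspace{3mm}\noindent\textbf{Keywords:} Boundary observability, Kolmogorov-type equation, Unsteady shear flow, Minimal time, Carleman estimates, Enhanced dissipation.
\end{abstract}

\section{Introduction}

The heat equation on a smooth bounded domain is observable from any nonempty open set in any time \cite{FI,LR}. For degenerate parabolic equations the answer depends on the strength of the degeneracy, and a minimal time may appear \cite{BCG,CMV}.

For the Kolmogorov-type operators $\pt_t+x_2^\gamma\pt_{x_1}-\pt_{x_2}^2$ on $\T\times(-1,1)$, observation from a horizontal strip away from $x_2=0$ succeeds in any time if $\gamma=1$, only in large time if $\gamma=2$, and never for integers $\gamma\ge3$ \cite{B,BHHR}. Dard\'e and Royer \cite{DR} found the critical time for boundary observation with symmetric quadratic profiles. Koenig \cite{K} ruled out vertical strips for $\gamma=2$. In all these works the flow is steady.

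In this paper we ask what happens when the speed of the flow varies in time.

Let $\T=\R/2\pi\mathbb Z$ and $\Omega=\T\times(0,1)$. We consider
\begin{equation}\label{main}
\begin{cases}
\pt_t\varphi-U(t)x_2^\gamma\pt_{x_1}\varphi-\pt_{x_2}(x_2^\alpha\pt_{x_2}\varphi)=0&\text{in }\Omega\times(0,T),\\
\varphi=0&\text{on }\pt\Omega\times(0,T),\\
\varphi(0)=\varphi^0\in L^2(\Omega).
\end{cases}
\end{equation}
Our standing assumptions are
\begin{equation}\label{H}
0\le\alpha<1,\quad\gamma\ge2-\alpha,\quad U\in C^\infty(\R;\R),\quad\text{every zero of $U$ has finite order}.
\end{equation}
Every nonzero real-analytic $U$ qualifies. We put
\[
q=\frac{\gamma}{2-\alpha}\ge1,\qquad\beta=\frac1{1+q}=\frac{2-\alpha}{2+\gamma-\alpha}\le\frac12 .
\]
We call \eqref{main} \emph{observable in time $T$} if there is $C$ such that all solutions satisfy
\begin{equation}\label{obs}
\|\varphi(T)\|_{L^2(\Omega)}^2\le C\int_0^T\|\pt_{x_2}\varphi(\cdot,1,t)\|^2_{L^2(\T)}\df t.
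\end{equation}
The infimum of such times is denoted by $T^*\in[0,\infty]$.

For $U\equiv1$ and $0<\alpha<1$, Yang, Gu, Zhou and Shokor \cite{Y} proved \eqref{obs} for $\gamma=1$ and every $T$. They observe the $k$th Fourier mode at a cost $e^{C|k|^{1/2}}$ and pay for it with a decay $e^{-c|k|^\beta}$. This needs $\beta>1/2$, and they leave $\gamma=2$ open. The range \eqref{H} begins where their argument stops.

There are two reasons to introduce $U$. First, in Crocco's variables for a boundary layer (see \cite{MRV}) the horizontal speed is $x_2$ times the speed of the outer stream, which need not be steady. Second, the shear has two opposite effects: it damps high frequencies, and it hides them from the observer. The damping accumulates over time, whereas the hiding has to work at every instant. Near a zero of $U$ of order $n$, the cost of observation drops to $\exp(C|k|^{1/(n+2)})$. One should therefore compare $\beta$ with $1/(n+2)$.

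Under \eqref{H} we prove the following.
\begin{itemize}
\item If $q$ is not an integer, \eqref{main} is observable in time $T$ if and only if $U$ has in $[0,T)$ a zero whose order $n$ satisfies $\gamma<(n+1)(2-\alpha)$.
\item If $q=1$, then
\begin{equation}\label{Tstar}
T^*=\inf\Big\{T>0:\ \int_t^T|U|^{1/2}>\frac{|U(t)|^{1/2}}{(2-\alpha)(3-2\alpha)}\ \text{ for some }t\in[0,T)\Big\}.
\end{equation}
\item If $q\ge2$ is an integer, $T^*$ lies between two expressions of the same kind. For instance, $0<T^*<\infty$ when $U(t)=t^{q-1}$.
\end{itemize}
Take $\gamma=2$ and $0<\alpha<1$. The steady equation is never observable, which answers the question in \cite[Remark 4.5(1)]{Y}. For $U=\cos t$ it is observable exactly when $T>\pi/2$, and for $U=1+\cos t$ exactly when $T>\pi$. For $U=1+\e+\cos t$ with $\e>0$ it is never observable.

To our knowledge, this effect of the zeros of the amplitude has not been described before. Non-autonomous Ornstein--Uhlenbeck equations were controlled in \cite{BP}, but there the drift is linear and there is no boundary. Upper bounds for the decay in unsteady shear flows are given in \cite{BN,CH}. Our negative results need a lower bound, valid through reversals of the flow, because the eigenfunctions used as counterexamples in \cite{BHHR,DR} no longer give solutions. The balance between modal cost and dissipation comes from \cite{BZ,BCG,B}, and its version with sharp constants from \cite{BDE,DR}.

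Section \ref{S2} separates variables and studies the limit problem on the half-line. Section \ref{S3} contains the Carleman estimate. In Section \ref{S4} we compute the decay exponent, bound the boundary flux, and conclude. The main tools are Propositions \ref{carl}, \ref{decay} and \ref{screen}. The main results are Theorems \ref{T1} and \ref{T2}.

\section{Preliminaries}\label{S2}

We write $y=x_2$ and
\[
d=2-\alpha,\qquad D=y^{\alpha/2}\pt_y,\qquad\A=-\pt_y(y^\alpha\pt_y),\qquad z=y^{d/2},
\]
so that $Dz=d/2\le1$ and $y^\gamma=z^{2q}$. Functions are complex valued. The symbol $\|\cdot\|$ is the $L^2$ norm in $y$ or the corresponding operator norm. Functions and operators on $(0,R)$ are extended by zero to $H=L^2(0,\infty)$. We use the bilinear pairing $[f,g]=\int fg\df y$, the transpose $S^\top$ with respect to it, and the notation $(f\otimes g)u=[u,g]f$.

\subsection{Weighted spaces and separation of variables}

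For $R<\infty$ let $V_R=\{u\in L^2(0,R):Du\in L^2,\ u(0)=u(R)=0\}$. This space embeds compactly in $L^2(0,R)$. Integration from either endpoint gives
\begin{equation}\label{point}
|u(y)|^2\le\frac{y^{1-\alpha}}{1-\alpha}\|Du\|^2,\qquad y^{\alpha/2}|u(y)|^2\le2\|u\|\|Du\|.
\end{equation}
The form $\|Du\|^2$ on $V_R$ makes $\A$ self-adjoint, with $\Dom\A=\{u\in V_R:y^\alpha u_y\in H^1\}$.

We call $w$ \emph{admissible} if $w(t)=\zeta v(t)$ with $\zeta\in\mathbb C$, $v$ real and continuous, and $\Real w\ge0$. The equation
\begin{equation}\label{weq}
u_t+\A u+w(t)y^\gamma u=0\quad\text{on }(0,R)
\end{equation}
is a bounded perturbation of a self-adjoint one. Its solutions satisfy
\[
\|u(b)\|^2+2\int_a^b\big(\|Du\|^2+\Real w\,\|y^{\gamma/2}u\|^2\big)\df t=\|u(a)\|^2,
\]
and belong to $H^1_tL^2\cap L^2_t\Dom\A$ away from the initial time. We denote the propagator by $S_R^w(b,a)$. It is a contraction, and
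\begin{equation}\label{transp}
S_R^w(b,a)^\top=S_R^{\check w}(-a,-b),\qquad\check w(t)=w(-t).
\end{equation}
For $\rho>0$ set $(J_\rho u)(y)=\delta^{1/2}u(\delta y)$ with $\delta=\rho^{-1/(d+\gamma)}$. These operators are unitary, $J_\rho J_{\rho'}=J_{\rho\rho'}$, $J_\rho^\top=J_\rho^{-1}$, and
\begin{equation}\label{scale}
J_\rho S_R^w(t_0+\rho^{-\beta}b,t_0+\rho^{-\beta}a)J_\rho^{-1}=S_{R/\delta}^{\tilde w}(b,a),\qquad\tilde w(t)=\rho^{-1}w(t_0+\rho^{-\beta}t).
\end{equation}

Solutions of \eqref{main} are defined through their Fourier series in $x_1$. As in \cite{Y}, the integral in \eqref{obs} is the sum of the modal integrals and may be infinite. Up to complex conjugation, the modes solve
\begin{equation}\label{mode}
u_t+\A u+\im kU(t)y^\gamma u=0\quad\text{on }(0,1),\qquad k=0,1,2,\dots
\end{equation}
We write $\mathcal S_k=S_1^{\im kU}$. By Parseval's identity, \eqref{obs} holds if and only if
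\begin{equation}\label{obsk}
\|u(T)\|\le C\|u_y(1,\cdot)\|_{L^2(0,T)}
\end{equation}
for all solutions of \eqref{mode}, with $C$ independent of $k$.

\subsection{Passage to the half-line}

The first lemma adapts the multiplier in the proof of \cite[Lemma 4.1]{Y} to variable amplitudes.

\begin{lemma}\label{tight}
Let $I$ be a compact interval and $M\ge1$. Then $\int_I\int_Y^\infty|u|^2\df y\df t\to0$ as $Y\to\infty$, uniformly over $R<\infty$, admissible $w$ with $M^{-1}\le|w|\le M$, and solutions of \eqref{weq} on $I$ with $\sup_I\|u\|\le1$.
\end{lemma}

\begin{proof}
Write $w=\zeta v$ with $|\zeta|=1$ and $v>0$. If $\Real\zeta\ge1/2$, the energy identity suffices. Otherwise we may assume $\Imag\zeta\ge1/2$, by conjugation. In the time variable $\sigma=\int v\df t$,
\[
u_\sigma+\zeta y^\gamma u=\pt_y(y^{\alpha/2}v^{-1}Du).
\]
Multiply $u$ by a cutoff in $\sigma$ which vanishes at both ends and equals $1$ outside two intervals of length $\ell$. The Fourier transform $\hat u(\mu)\in V_R$ of the product satisfies
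\begin{equation}\label{four}
(\im\mu+\zeta y^\gamma)\hat u=f+\pt_y(y^{\alpha/2}g).
\end{equation}
By the energy identity, $N=\|\hat u\|^2+\|D\hat u\|^2+\|f\|^2+\|g\|^2$ obeys $\int N\df\mu\le C(\ell,I,M)$.

Let $Z\ge1$, $h=Z^{-1/3}$ and $m=\mu+z^{2q}\Imag\zeta$. Let $z_0$ be the zero of $m$ in $[Z,\infty)$, or $z_0=Z$ if there is none. Then $m\sgn(z-z_0)\ge Z|z-z_0|$ for $z\ge Z$. Put
\[
\chi=\min\{1,(z-Z)_+\}\,\max\{-1,\min\{1,(z-z_0)/h\}\}.
\]
Testing \eqref{four} with $\chi\hat u$ and taking imaginary parts gives $\int\chi m|\hat u|^2\le CN/h$. Here $\chi m\ge0$ everywhere, and $\chi m\ge Zh$ on $\{z\ge Z+1,\ |z-z_0|\ge h\}$. So the integral of $|\hat u|^2$ over this set is at most $CN/(Zh^2)=ChN$. The same bound holds on $\{|z-z_0|\le h\}$, by \eqref{point} and $y^{-\alpha/2}\df y=(2/d)\df z$. Integrate in $\mu$, let $Z\to\infty$, and then let $\ell\to0$.
\end{proof}

\begin{lemma}\label{conv}
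Let $w\not\equiv0$ be admissible on $[a,b]$. There is a compact contraction $S_\infty^w(b,a)$ on $H$ such that
\[
\|S_{R_j}^{w_j}(b,a)-S_\infty^w(b,a)\|\to0
\]
whenever $R_j\to\infty$ and admissible functions $w_j$ converge uniformly to $w$. The value $R_j=\infty$ is allowed.
\end{lemma}

\begin{proof}
The last assertion follows from the finite case by a diagonal argument. Write $S_j=S_{R_j}^{w_j}$.

\emph{Step 1. Strong convergence.} Let $f\in C_0^\infty(0,\infty)$ and $u_j=S_j(\cdot,t')f$. Testing the equation with $e^{2z}u_j$ gives
\[
\sup_t\|e^zu_j\|^2+\int\|e^zDu_j\|^2\df t\le C_f.
\]
Let $\chi_j=\chi(y/R_j)$, where $\chi\in C_0^\infty([0,1))$ equals $1$ on $[0,1/2]$. If $R_j\le R_l$, then $\chi_ju_l$ solves the $j$th equation with source
\[
\A(\chi_ju_l)-\chi_j\A u_l+(w_j-w_l)y^\gamma\chi_ju_l.
\]
This tends to $0$ in $L^2_tH$ as $j,l\to\infty$. Hence $S_j(t,t')$ converges strongly, uniformly for $a\le t'\le t\le b$, to a strongly continuous propagator $S=S_\infty^w$. Interlacing two sequences shows that $S$ depends only on $w$. By \eqref{transp}, the adjoints also converge strongly.

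\emph{Step 2. Compactness.} Let $\|f_j\|\le1$ and $u_j=S_j(\cdot,a)f_j$. Choose a compact interval $I$ on which $w\ne0$. By Lemma \ref{tight} there is a function $\Psi\ge0$, tending to infinity with $y$, such that $\int_I\int(|Du_j|^2+\Psi|u_j|^2)\le C$ for large $j$. So there are $t_j\in I$ for which $u_j(t_j)$ stays in a compact subset of $H$. Along a subsequence, $t_j$ and $u_j(t_j)$ converge, and by Step 1 so does $u_j(b)$.

Thus every sequence $S_j(b,a)f_j$ with $\|f_j\|\le1$ is precompact, and the same holds along subsequences of $(S_j)$. Given a bounded sequence $f_l$, choose $j_l\uparrow\infty$ with $(S_{j_l}-S)(b,a)f_l\to0$. This shows that $S(b,a)$ is compact.

Finally, let $f_j\rightharpoonup f$. Convergence of the adjoints gives $S_j(b,a)f_j\rightharpoonup S(b,a)f$, and precompactness makes this convergence strong. So $(S_j-S)(b,a)f_j\to0$, which proves convergence in norm.
\end{proof}

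The identities \eqref{transp} and \eqref{scale} extend to $R=\infty$. Since the limit in Lemma \ref{conv} is compact, norm convergence survives multiplication on either side by $J_{\rho_j}$ with $\rho_j\to\rho>0$.

\subsection{The ground state}

For $\zeta\notin(-\infty,0]$ let $\B_\zeta=\A+\zeta y^\gamma$ be defined by its form on
\[
V_\infty=\{u\in H:\ Du,\ y^{\gamma/2}u\in H,\ u(0)=0\}.
\]
After multiplication by $\zeta^{-1/2}$ the form is coercive. Hence $\B_\zeta^{-1}$ is compact and holomorphic in $\zeta$. The resolvents on $(0,R)$ are Galerkin approximations of those of $\B_\zeta$, and $\bigcup_{R<\infty}V_R$ is dense in $V_\infty$. Therefore $S_\infty^\zeta(t,0)=e^{-t\B_\zeta}$ if $\Real\zeta\ge0$.

The self-adjoint Sturm--Liouville operator $\B_1$ has simple eigenvalues $0<\mu_1<\mu_2<\cdots$. We put
\[
\mu_*=\mu_1\cos(\pi\beta/2),\qquad K=\{\zeta:\Real\zeta\ge0,\ 1/2\le|\zeta|\le2\}.
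\]

\begin{lemma}\label{ground}
The spectrum of $\B_\zeta$ consists of the algebraically simple eigenvalues $\mu_j\zeta^\beta$. The Riesz projection of the first one is $\Pi_\zeta=\Phi_\zeta\otimes\Phi_\zeta$, where $\Phi_\zeta$ is holomorphic in $\zeta$ and
\[
[\Phi_\zeta,\Phi_\zeta]=1,\qquad\Phi_1\ge0,\qquad\Phi_{\bar\zeta}=\overline{\Phi_\zeta},\qquad J_\rho\Phi_{\rho\zeta}=\Phi_\zeta.
\]
Moreover $\|e^{t\mu_1\zeta^\beta}e^{-t\B_\zeta}-\Pi_\zeta\|\to0$ as $t\to\infty$, uniformly for $\zeta\in K$.
\end{lemma}

\begin{proof}
We use the classical dilation argument. Since $J_\rho\B_{\rho\zeta}J_\rho^{-1}=\rho^\beta\B_\zeta$, the spectrum of $\zeta^\beta\B_\zeta^{-1}$ is constant on rays. The power sums of its eigenvalues inside a small circle are locally holomorphic in $\zeta$, hence locally constant. So its nonzero eigenvalues and their multiplicities do not depend on $\zeta$.

The projection $\Pi_\zeta$ has rank one and equals its transpose. This determines $\Phi_\zeta$ up to sign, and we continue it from $\zeta=1$ through the slit plane. The two symmetries follow by continuity.

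For $\zeta\in K$ the semigroup is compact. So $e^{\mu_1\zeta^\beta}e^{-\B_\zeta}(1-\Pi_\zeta)$ has spectral radius $\exp(-(\mu_2-\mu_1)\Real\zeta^\beta)<1$. By Lemma \ref{conv} this operator is norm continuous on the compact set $K$. Its powers therefore tend to zero uniformly.
\end{proof}

For a constant $\theta$, direct differentiation gives
\begin{equation}\label{gauss}
\A\big(y^{1-\alpha}e^{-\theta y^d}\big)=\big(d(3-2\alpha)\theta-d^2\theta^2y^d\big)y^{1-\alpha}e^{-\theta y^d}.
\end{equation}
Taking $\theta=1/d$ shows that $\mu_1=3-2\alpha$ when $q=1$.

\section{Carleman estimate}\label{S3}

In this section $0<\tau\le1$, and $u$ solves \eqref{weq} on $(0,1)\times(0,\tau)$ with $w=\im v$, $v$ real and $|v|\le M$. We need the cost $\exp(C/\tau+C\sqrt M)$, with these exact powers. The estimate of \cite{Y} has $\tau^{-8}$ in the exponent. We start from the weight $y^d$ of \cite{CMV} and add a regularized Morawetz weight whose scale depends on the Carleman parameter.

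\subsection{The conjugated operator}

Fix $\e\in(0,1)$. Constants in this section depend only on $\alpha,\gamma,\e$. For $\lambda\ge1$ put
\[
s=\frac\lambda\tau+\frac{1+\e}{d}\sqrt{\frac{qM}2},\qquad h=\frac\lambda s\le\tau,\qquad\theta(t)=s\Big(\frac{\tau^2}{4t(\tau-t)}\Big)^2\ge s,
\]
\[
r=(h^2+y^d)^{1/2},\qquad\phi=y^d+\e r,\qquad\xi=\theta\,(\phi(1)+\e-\phi).
\]
Then $\e\theta\le\xi\le(1+3\e)\theta$. The function $\psi=e^{-\xi}u$ satisfies $P_1\psi+P_2\psi=0$, where
\begin{align*}
P_1\psi&=P_{11}\psi+P_{12}\psi=\A\psi+\big(\xi_t-\theta^2(D\phi)^2\big)\psi,\\
P_2\psi&=P_{21}\psi+P_{22}\psi+P_{23}\psi=\psi_t+\theta\big(2D\phi\,D\psi-(\A\phi)\psi\big)+\im vy^\gamma\psi.
\end{align*}
For a smooth function $F$,
\begin{equation}\label{radial}
\A\big(F(y^d)\big)=-dF'(y^d)-d^2y^dF''(y^d),
\end{equation}
and multiplication by $F(y^d)$ preserves $\Dom\A$. By starting slightly later and passing to the limit in the final inequality, we may assume $u\in H^1_tL^2\cap L^2_t\Dom\A$. For almost every $t$ the flux $y^\alpha\psi_y$ is bounded, and $\psi,\phi_y=O(y^{1-\alpha})$. So no boundary terms arise below at $y=0$. None arise at $t=0,\tau$ either, because of the factor $e^{-\xi}$.

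\subsection{Computation}

Let $\langle f,g\rangle=2\Real\iint f\bar g\df y\df t$.

(1) Integration by parts in time gives
\[
\langle P_1\psi,P_{21}\psi\rangle=\iint\big(2\theta\theta'(D\phi)^2-\xi_{tt}\big)|\psi|^2.
\]

(2) We have $2\Real(\A\psi\,D\phi\,D\bar\psi)=-\phi_y\pt_y|y^\alpha\psi_y|^2$ and $y^\alpha\phi_{yy}-\A\phi=2D^2\phi$. Hence
\[
\langle P_{11}\psi,P_{22}\psi\rangle=\iint\theta\big(4D^2\phi\,|D\psi|^2-(\A^2\phi)|\psi|^2\big)-2\phi_y(1)\int_0^\tau\theta|\psi_y(1,t)|^2\df t.
\]

(3) Since $\Real(\bar\psi P_{22}\psi)=\theta\,\pt_y(y^\alpha\phi_y|\psi|^2)$,
\[
\langle P_{12}\psi,P_{22}\psi\rangle=\iint\big(2\theta\theta'+4\theta^3D^2\phi\big)(D\phi)^2|\psi|^2.
\]

(4) The drift contributes
\[
\langle P_1\psi,P_{23}\psi\rangle=2\Imag\iint v\,D(y^\gamma)\,\bar\psi D\psi.
\]

Set $Z=|D\psi|^2+\theta^2(D\phi)^2|\psi|^2$ and $\mathcal M(t)=\theta\int_0^1D^2\phi\,Z\df y$. As $\langle P_1\psi,P_2\psi\rangle\le0$, we obtain
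\begin{equation}\label{ident}
\begin{split}
4\int_0^\tau\mathcal M\df t\le{}&C\int_0^\tau\theta|\psi_y(1,t)|^2\df t+2M\iint D(y^\gamma)|\psi||D\psi|\\
&+\iint\big(4\theta|\theta'|(D\phi)^2+|\xi_{tt}|+\theta|\A^2\phi|\big)|\psi|^2.
\end{split}
\end{equation}

\subsection{Estimate}

(5) By direct computation and \eqref{radial},
\[
D\phi=d\,y^{d/2}\Big(1+\frac\e{2r}\Big),\qquad D^2\phi=\frac{d^2}2+\frac{\e d^2h^2}{4r^3},\qquad|\A^2\phi|\le Cr^{-3}.
\]
From $s\tau\ge\lambda$ and $h\le\tau$ we get
\[
\theta h\ge\lambda,\qquad|\theta'|\le C\theta^2/\lambda,\qquad|\xi_{tt}|\le C\theta^2/(\lambda h).
\]

(6) We claim that
\begin{equation}\label{uncert}
\theta^2\int_0^1(h^{-1}+hr^{-3})|\psi|^2\df y\le C\mathcal M.
\end{equation}
On $\{y^d\ge h^2\}$ we have $D\phi\ge c$, and the bound follows from (5). On $I=\{y^d\le h^2\}$ we have $y^{d/2}\le ChD\phi$ and $D^2\phi\ge c/h$. Integrating $\pt_y\big(y(1-y^d/h^2)|\psi|^2\big)$ over $I$ gives
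\[
\int_I|\psi|^2\le3\int_I\frac{y^d}{h^2}|\psi|^2+2\int_Iy^{d/2}|\psi||D\psi|\le\frac{Ch}\theta\int_IZ\le\frac{Ch^2}{\theta^2}\mathcal M.
\]
Since $h^{-1}+hr^{-3}\le2h^{-2}$, the claim follows.

(7) By (5) and \eqref{uncert}, the second line of \eqref{ident} is at most $C\lambda^{-1}\int\mathcal M$. Since $\gamma\ge d$, we have $D(y^\gamma)\le qD\phi$. So the drift term is at most
\[
\iint\frac{qM}\theta Z\le\frac{2qM}{d^2s^2}\int\mathcal M\le\frac4{(1+\e)^2}\int\mathcal M.
\]
Fix $\lambda$ so large that both terms are absorbed. By \eqref{point},
\[
\int_0^\tau\theta\|\psi\|^2\df t\le C\int_0^\tau\theta e^{-2\e\theta}|u_y(1,t)|^2\df t\le C\int_0^\tau|u_y(1,t)|^2\df t.
\]

(8) On an interval of length $c\tau$ we have $1/\tau\le\theta\le(1+\e)s$. There $\|\psi\|\ge e^{-(1+3\e)(1+\e)s}\|u(\tau)\|$. Renaming $\e$, we have proved the following.

\begin{proposition}\label{carl}
For each $\e>0$ there is $C=C(\alpha,\gamma,\e)$ with the following property. If $0<\tau\le1$, $v$ is real and continuous, and $|v|\le M$, then every solution of \eqref{weq} with $R=1$ and $w=\im v$ satisfies
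\[
\|u(\tau)\|\le C\exp\Big(\frac C\tau+\frac{1+\e}d\sqrt{\frac{qM}2}\Big)\|u_y(1,\cdot)\|_{L^2(0,\tau)}.
\]
\end{proposition}

\section{Observability}\label{S4}

\subsection{The exact decay exponent}

For $w=\zeta v$ with $v(a)v(b)\ne0$, define the normalized propagator
\[
\widetilde S(b,a)=J_{|v(b)|}S_R^{\zeta v}(b,a)J_{|v(a)|}^{-1}.
\]
It obeys the same composition law as $S$. We first show that the ground state is followed adiabatically. This principle is known for dissipative systems \cite{NR}. The product argument below is a simple form of the avalanche principle of \cite{GS}.

\begin{lemma}\label{adia}
For each $\e>0$ there is $\eta>0$ with the following property. Let $\zeta\in K$, $0<R\le\infty$, and let $v\in C^1([a,b])$ be positive with
\begin{equation}\label{slow}
|v'|\le\eta v^{1+\beta},\qquad R^{d+\gamma}v\ge\eta^{-1},\qquad\sigma:=\int_a^bv^\beta\df t\ge\eta^{-1}.
\end{equation}
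Then $c=[\widetilde S(b,a)\Phi_\zeta,\Phi_\zeta]$ is nonzero, and
\[
\|c^{-1}\widetilde S(b,a)-\Pi_\zeta\|\le\e,\qquad\big|\log|c|+\mu_1\sigma\Real\zeta^\beta\big|\le\e\sigma.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. One piece.} Let $\e'>0$ be small. Choose $L\ge1$ so that the norm in Lemma \ref{ground} is at most $\e'/2$ for $t\ge L$. For $\eta<1/L$, cut $[a,b]$ into $N\le\sigma$ pieces $[a_j,b_j]$ with $\sigma_j=\int_{a_j}^{b_j}v^\beta\in[L,2L]$. We claim that, for small $\eta$,
\[
G_j=e^{\sigma_j\mu_1\zeta^\beta}\widetilde S(b_j,a_j)\quad\text{satisfies}\quad\|G_j-\Pi_\zeta\|\le\e'.
\]
Otherwise take a sequence of offending pieces with $\eta\to0$, $\sigma_j\to\sigma_*$ and $\zeta\to\zeta_*$. Rescale each piece to $[0,1]$ by \eqref{scale}. On a piece, $\log v$ varies by at most $2L\eta$. So the rescaled $v$ tends uniformly to $\sigma_*^{1/\beta}$, and the rescaled $R$ tends to infinity. By Lemma \ref{conv}, $\widetilde S(b_j,a_j)\to e^{-\sigma_*\B_{\zeta_*}}$ in norm. This contradicts the choice of $L$.

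\emph{Step 2. The product.} Write $\Phi=\Phi_\zeta$, $P=G_N\cdots G_1$ and
\[
\mathcal C=\{f:[f,\Phi]=1,\ \|f-\Phi\|\le1\}.
\]
For $f\in\mathcal C$ we have $G_jf=(1+O(\e'))f_1$ with $f_1\in\mathcal C$ and $f_1=\Phi+O(\e')$. By induction,
\[
Pf=[Pf,\Phi](\Phi+O(\e')),\qquad\log|[Pf,\Phi]|=O(N\e'),
\]
with constants independent of $N$ and $\zeta$. The same argument for the transposes gives $P^\top\Phi=c_0(\Phi+O(\e'))$, where $c_0=[P\Phi,\Phi]$. Hence $[Pf,\Phi]=c_0(1+O(\e'))$, and $(c_0^{-1}P-\Pi_\zeta)f=O(\e')$ on $\mathcal C$. As $\mathcal C$ is $\Phi$ plus the unit ball of $\ker\Pi_\zeta$, this bound holds in operator norm. Take $\e'$ to be a small multiple of $\e$.
\end{proof}

Condition \eqref{slow} fails near a zero of $U$. There the ground state could in principle be converted entirely into faster decaying modes. The next lemma excludes this. For an integer $n\ge1$ and $\zeta\in K$ put
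\[
W_L(\zeta)=S_\infty^{\zeta|t|^n}(0,-L)J_{L^n}^{-1}.
\]

\begin{lemma}\label{cross}
There are $p(\zeta)\in H$ and, for large $L$, numbers $c_L(\zeta)\ne0$ such that
\begin{equation}\label{WL}
c_L(\zeta)^{-1}W_L(\zeta)\to p(\zeta)\otimes\Phi_\zeta\quad\text{in norm as }L\to\infty.
\end{equation}
Moreover $[p(\zeta_+),p(\zeta_-)]\ne0$ for all $\zeta_+,\zeta_-\in\{\im,-\im\}$.
\end{lemma}

\begin{proof}
\emph{Step 1. The limit.} Take $v=|t|^n$ and $R=\infty$. For any $\eta$, condition \eqref{slow} holds on $[-L,-L']$ if $L'$ is large and $L\ge2L'$. Fix $L_0$ so that Lemma \ref{adia} applies with $\e=1$ on $[-L,-L_0]$ for all $L\ge2L_0$. Put
\[
P_L=\widetilde S(-L_0,-L),\qquad c_L=[P_L\Phi_\zeta,\Phi_\zeta]\ne0.
\]
The operators $P_L/c_L$ are uniformly bounded. Given $\e$, take $L_1$ large and $L\ge2L_1$. Lemma \ref{adia} on $[-L,-L_1]$ gives $P_L=c'P_{L_1}(\Pi_\zeta+O(\e))$. Therefore
\[
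c_L=c'c_{L_1}(1+O(\e)),\qquad P_L/c_L=(P_{L_1}/c_{L_1})\Pi_\zeta+O(\e).
\]
So $P_L/c_L$ is Cauchy, uniformly on $K$. Its limit has the form $f(\zeta)\otimes\Phi_\zeta$ with $[f(\zeta),\Phi_\zeta]=1$. Since $W_L=W_{L_0}P_L$, we get \eqref{WL} with $p=W_{L_0}f$.

For finite $R$ the propagators are holomorphic in $\zeta$. By Lemma \ref{conv} and uniform convergence,
\[
Q(\zeta)=[p(\zeta),p(\zeta)]
\]
is continuous on $K$ and holomorphic in its interior. Also $p(\bar\zeta)=\overline{p(\zeta)}$.

\emph{Step 2. $Q(1)>0$.} For $\zeta=1$ all propagators preserve positivity, so $f(1)\ge0$. On nonnegative functions, the maximum principle gives
\[
S_\infty^{v}(0,-L_0)\ge S_R^{v}(0,-L_0)\ge e^{-R^\gamma L_0^{n+1}}S_R^0(0,-L_0).
\]
The last operator is injective on $L^2(0,R)$, and $f(1)\ne0$. Taking $R$ large shows that $p(1)$ is nonnegative and nonzero.

\emph{Step 3. $Q(\im)\ne0$.} For $u(t)=S_\infty^{\zeta v}(t,-L)J_{L^n}^{-1}\Phi_\zeta$ set
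\[
\mathcal R(\zeta,L,L')=|[u(0),u(0)]|\big/\|u(-L')\|^2.
\]
By Step 1, $\mathcal R(\zeta,L,L_0)\to|Q(\zeta)|/\|f(\zeta)\|^2$ as $L\to\infty$. Let $1\le r\le2$, $\rho=r^{1/(1+n\beta)}$ and $\ell=\rho^\beta\ge1$. By \eqref{scale} and $J_r\Phi_{r\im}=\Phi_\im$,
\[
\mathcal R(r\im,L,L_0)=\mathcal R(\im,\ell L,\ell L_0)\le\mathcal R(\im,\ell L,L_0).
\]
The inequality holds because $\|u(t)\|$ is nonincreasing. So if $Q(\im)=0$, then $Q$ vanishes on the boundary segment from $\im$ to $2\im$. The reflection principle then gives $Q\equiv0$, contrary to Step 2.

Hence $Q(\pm\im)\ne0$. In particular $[p(\im),p(-\im)]=\|p(\im)\|^2>0$.
\end{proof}

\begin{proposition}\label{decay}
Assume \eqref{H} and let $a<b$.

(1) We have
\[
\lim_{k\to\infty}k^{-\beta}\log\|\mathcal S_k(b,a)\|=-\mu_*\int_a^b|U|^\beta\df t.
\]

(2) If $U(a)\ne0=U(b)$, there are $C_1$ and, for each large $k$, a solution of \eqref{mode} with
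\[
\|u(b)\|=1,\qquad\|u(t)\|\le C_1\exp\Big(C_1\int_t^b|kU|^\beta\Big)\quad\text{for }a\le t\le b.
\]
\end{proposition}

\begin{proof}
(1) The norm of the propagator does not increase when the interval is enlarged. So it suffices to treat $U(a)U(b)\ne0$. Let $t_1,\dots,t_N$ be the zeros in $(a,b)$, with $U(t)\sim m_j(t-t_j)^{n_j}$. Put
\[
\rho_j=(k|m_j|)^{1/(1+n_j\beta)},\qquad I_j=\{|t-t_j|\le L\rho_j^{-\beta}\}.
\]
We fix $\e$ small, then $L$ large, and then let $k\to\infty$. We normalize with $|v|=k|U|$.

Under \eqref{scale} with $\rho=\rho_j$, the coefficient $\im kU$ on $I_j$ tends uniformly to $\im\sgn(m_j)t^{n_j}$ on $[-L,L]$. Let $\zeta_-$ and $\zeta_+$ be the values of $\im\sgn U$ just before and after $t_j$. By Lemma \ref{conv} and \eqref{transp}, the normalized propagator across $I_j$ tends to $W_L(\zeta_+)^\top W_L(\zeta_-)$. By Lemma \ref{cross} it therefore equals
\[
c\,(\Phi_{\zeta_+}\otimes\Phi_{\zeta_-}+O(\e)),\qquad c=c_L(\zeta_+)c_L(\zeta_-)[p(\zeta_+),p(\zeta_-)],
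\]
and $c$ is nonzero and independent of $k$.

On the $N+1$ remaining intervals, $v=k|U|$ tends uniformly to infinity, and $|v'|v^{-1-\beta}\le C/L+Ck^{-\beta}$. So Lemma \ref{adia} applies there with $\zeta=\im\sgn U$ and $\mu_1\Real\zeta^\beta=\mu_*$. Multiply the $2N+1$ factors and use $[\Phi_\zeta,\Phi_\zeta]=1$. This gives
\begin{equation}\label{rank}
\widetilde S(b,a)=c\,\big(\Phi_{\im\sgn U(b)}\otimes\Phi_{\im\sgn U(a)}+O(\e)\big),
\end{equation}
where now $\log|c|=-(\mu_*+O(\e))\int_a^b|kU|^\beta+O_L(1)$. Since $\e$ is arbitrary, (1) follows.

(2) Fix a small $\e$ and a large $L$. Let $b_k=b-L\rho^{-\beta}$ be the left end of the window at the zero $b$. Choose $b'\in(a,b)$ with $U\ne0$ on $[b',b)$, and let $\zeta=\im\sgn U(b')$. Start from $u(a)=J_{k|U(a)|}^{-1}\Phi_{\im\sgn U(a)}$.

The proof of \eqref{rank} shows that $J_{k|U(t)|}u(t)$ is a nonzero multiple of $\Phi_\zeta+O(\e)$, uniformly for $t\in[b',b_k]$. Moreover $J_\rho\mathcal S_k(b,b_k)J^{-1}_{k|U(b_k)|}\to W_L(\zeta)$, and $p(\zeta)\ne0$. By \eqref{WL} we get $\|u(b_k)\|\le C\|u(b)\|$.

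If $t\ge b'$ and $\int_t^{b_k}|kU|^\beta\ge\eta^{-1}$, Lemma \ref{adia} on $[t,b_k]$ now gives
\[
\|u(t)\|\le C\exp\Big(C\int_t^b|kU|^\beta\Big)\|u(b)\|.
\]
At the last such $t$ the integral is bounded, so the inequality extends to later times by monotonicity of $\|u\|$. For $t\le b'$ it follows from $\|u(a)\|\le e^{Ck^\beta}\|u(b')\|$, which is a consequence of \eqref{rank}. Finally divide by $\|u(b)\|$.
\end{proof}

\subsection{Smallness of the boundary flux}

We deform the interval $(1/2,1)$ into the complex plane, as in the distortion method for resonances \cite{Hu}. This turns the drift into absorption. The direction of the deformation must follow the sign of $U$, so it depends on time.

\begin{lemma}\label{deform}
There are $\e_0,c_2,C_2>0$, depending only on $\alpha,\gamma$, with the following property. Let $u$ solve \eqref{mode} on $[a,b]$ with $k\ge2$. Let $r$ and $s$ be real Lipschitz functions of $t$ with
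\[
r(a)=0,\quad|r|\le1,\quad|r'|\le k,\quad rU\ge0,\qquad s\ge0,\quad s'\le0.
\]
Let $0<\e\le\e_0$ and $\nu=\e krU$. Then there is an absolutely continuous $E\ge0$ with $E(a)\le e^{2s(a)}\|u(a)\|^2$ and
\begin{gather}
E'+c_2\sqrt\nu\,E\le C_2\big(1+\e^2r'^2+s^2\mathbf 1_{\{\nu<C_2s^2\}}\big)E+\sqrt\nu\,\|u\|^2,\label{E}\\
\int_{a+2\delta}^b|u_y(1,t)|^2\df t\le k^C\sup_{[a+\delta,b]}e^{-2s}E\qquad(0<2\delta<b-a).\label{trace}
\end{gather}
Here $C$ depends only on $\alpha,\gamma,U,a,b,\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1. Deformation.} Let $g=(y-\frac12)_+^2(1-y)$ and $X=y+\omega r(t)g(y)$. For small real $\omega$, the function $u^\omega(y,t)=u(X,t)$ solves
\begin{equation}\label{def}
u^\omega_t-\pt_y(Au^\omega_y)+Bu^\omega_y+\im kUX^\gamma u^\omega=0,\qquad u^\omega(a)=u(a),
\end{equation}
with Dirichlet conditions, where
\[
A=\frac{X^\alpha}{X_y^2},\qquad B=-\frac{X_t}{X_y}-\frac{X^\alpha X_{yy}}{X_y^3}.
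\]
For complex $|\omega|<2\e_0$, with $\e_0$ small, we have $\Real A\ge y^\alpha/2$, $|A|\le2y^\alpha$ and $|B|\le C(1+|\omega r'|)\mathbf 1_{\{y>1/2\}}$. By Lions' theorem, \eqref{def} has a unique solution in $L^2_tV_1\cap H^1_tV_1'$. It is holomorphic in $\omega$, being given by the inverse of a holomorphic family of isomorphisms. The identity theorem gives $u^\omega=u$ for $y\le1/2$.

\emph{Step 2. The trace.} The lower order coefficients in \eqref{def} are $O(k)$. Cut $u^\omega$ off to $y>7/8$ and $t>a+3\delta/2$. By Caccioppoli's inequality, the resulting function $f$ solves $f_t-Af_{yy}=F$ with zero initial and boundary values, and
\[
\|F\|_{L^2}\le k^C\|u^\omega\|_{L^2((3/4,1)\times(a+\delta,b))}.
\]
With such data the heat operator satisfies $\|f_{yy}\|_{L^2}\le\|f_t-f_{yy}\|_{L^2}$. Also $|A-1|\le1/2$ for $y>7/8$. A Neumann series and uniqueness of weak solutions give $\|f_{yy}\|_{L^2}\le2\|F\|_{L^2}$.

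So $u_y^\omega(1,\cdot)\in L^2(a+2\delta,b)$ is locally bounded, hence holomorphic, in $\omega$. It equals $X_y(1,t)u_y(1,t)$ for real $\omega$, and therefore for all $\omega$. Consequently
\begin{equation}\label{tr2}
\|u_y(1,\cdot)\|_{L^2(a+2\delta,b)}\le k^C\|u^\omega\|_{L^2((3/4,1)\times(a+\delta,b))}.
\end{equation}

\emph{Step 3. The weighted energy.} Take $\omega=-\im\e$. Then
\[
\Real(\im kUX^\gamma)=-kU\Imag X^\gamma\ge c\nu g.
\]
Let $\chi$ be $0$ on $[0,5/8]$, $1$ on $[3/4,1]$, and affine in between, so that $\chi'^2\le Cg$. Put $f=e^{s\chi}u^\omega$ and $E=\|f\|^2$. Then \eqref{tr2} implies \eqref{trace}. Test \eqref{def} with $e^{2s\chi}u^\omega$, and use $s'\le0$ and Young's inequality:
\[
E'+c\|Df\|^2+c\nu\int g|f|^2\le Cs^2\int g|f|^2+C(1+\e^2r'^2)E.
\]
When $\nu\ge C_2s^2$ with $C_2$ large, the first term on the right is absorbed by half of the last term on the left. Otherwise we bound it by $Cs^2E$. Finally,
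\[
\sqrt\nu\int_{1/2}^1|f|^2\le C\int_{1/2}^1\big(|f_y|^2+\nu g|f|^2+|f|^2\big).
\]
Indeed, for large $\nu$ we have $\nu g\ge c\sqrt\nu$ outside two end intervals of length $\nu^{-1/4}$. Poincar\'e's inequality compares each of these with the adjacent interval of the same length. Since $\int_0^{1/2}|f|^2\le\|u\|^2$, we obtain \eqref{E}.
\end{proof}

\begin{proposition}\label{screen}
Let $q>1$. There is $c_*=c_*(\alpha,\gamma)>0$ with the following property. Suppose that $m,\delta>0$ and $|U(t)|\ge m|t-t_0|^{q-1}$ for $|t-t_0|\le3\delta$. Then, for all large $k$, every solution of \eqref{mode} on $[t_0-3\delta,t_0+\delta]$ satisfies
\[
\|u_y(1,\cdot)\|_{L^2(t_0-\delta,t_0+\delta)}\le e^{-c_*(mk)^\beta}\|u(t_0-3\delta)\|.
\]
\end{proposition}

\begin{proof}
Put $a=t_0-3\delta$, $b=t_0+\delta$ and $\tau=(mk)^{-\beta}$, so that $mk\tau^{q-1}=\tau^{-2}$. Apply Lemma \ref{deform} with
\[
\e=\min\Big\{\e_0,\frac1{6C_2}\Big\},\qquad s=\frac\e\tau,\qquad r=\sgn U\cdot\min\Big\{1,\frac{|t-t_0|}\tau,\frac{t-a}\tau\Big\}.
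\]
Outside a set of measure $3\tau$ we have $r'=0$ and $\nu\ge\e\tau^{-2}\ge C_2s^2$. So the coefficient of $E$ on the right of \eqref{E} has integral at most $C+6C_2\e^2/\tau\le C+s$. Also $\int_a^{a+\delta}\sqrt\nu\ge c\sqrt k$, whereas $s=o(\sqrt k)$ because $\beta<1/2$. For $t\ge a+\delta$, Gronwall's lemma gives
\[
E(t)\le Ce^s\big(e^{2s-c\sqrt k}+\sqrt k\big)\|u(a)\|^2\le C\sqrt k\,e^s\|u(a)\|^2.
\]
Now \eqref{trace} gives the result with $c_*=\e/3$.
\end{proof}

\subsection{Observability}

Let $n(t)\ge0$ be the order of vanishing of $U$ at $t$, and set
\[
\kappa(t)=\lim_{h\to0}\Big(\frac{|U(t+h)|}{|h|^{q-1}}\Big)^\beta=
\begin{cases}
0,&n(t)>q-1,\\
\big|U^{(q-1)}(t)/(q-1)!\big|^\beta,&n(t)=q-1,\\
+\infty,&n(t)<q-1.
\end{cases}
\]

\begin{theorem}\label{T1}
Assume \eqref{H} and let $T>0$. There are $\Gamma_-,\Gamma_+\in(0,\infty)$, depending only on $\alpha,\gamma$, such that:

(1) if $\int_t^T|U|^\beta>\Gamma_+\kappa(t)$ for some $t\in[0,T)$, then \eqref{main} is observable in time $T$;

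(2) if $\int_t^T|U|^\beta<\Gamma_-\kappa(t)$ for all $t\in[0,T]$, then it is not.

\noindent Consequently $T(\Gamma_-)\le T^*\le T(\Gamma_+)$, where
\[
T(\Gamma)=\inf\Big\{T>0:\int_t^T|U|^\beta>\Gamma\kappa(t)\text{ for some }t\in[0,T)\Big\}.
\]
For $q=1$ one can take $\Gamma_\pm=\frac1{(2-\alpha)(3-2\alpha)}$, and \eqref{Tstar} holds.
\end{theorem}

\begin{proof}
The bounds on $T^*$ follow from (1) and (2), because $\int_t^T|U|^\beta$ is strictly increasing in $T$.

\emph{Step 1. Proof of (1).} By Proposition \ref{carl}, each single mode satisfies \eqref{obsk}. So we may take $k$ large. Let $t_0$ satisfy the hypothesis. Choose $m>0$ with $m^\beta>\kappa(t_0)$, and a small $\delta>0$, such that
\[
\int_{t_0+\delta}^T|U|^\beta>\Gamma_+m^\beta,\qquad|U(t)|\le m|t-t_0|^{q-1}\quad\text{on }(t_0,t_0+\delta].
\]
If $q>1$, apply Proposition \ref{carl} on $[t_0,t_0+\tau]$ with $\tau=(mk)^{-\beta}$, $M=\tau^{-2}$ and $\e=1$. The cost is $Ce^{C_*(mk)^\beta}$, where $C_*=C_*(\alpha,\gamma)$. Then Proposition \ref{decay} on $[t_0+\delta,T]$ gives
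\[
\|u(T)\|\le C\exp\Big(k^\beta\Big(C_*m^\beta-\mu_*\int_{t_0+\delta}^T|U|^\beta+o(1)\Big)\Big)\|u_y(1,\cdot)\|_{L^2(0,T)}.
\]
This proves \eqref{obsk} with $\Gamma_+=C_*/\mu_*$.

If $q=1$, take instead $\tau=\delta$ and $M=mk$. The same inequality holds with $C_*=(1+\e)/(\sqrt2\,d)$, for any $\e>0$. Since $\mu_*=(3-2\alpha)/\sqrt2$, the stated value of $\Gamma_+$ suffices.

\emph{Step 2. Proof of (2) for $q>1$.} Put $\Gamma_-=c_*/\mu_*$. Take a solution on $[-1,\infty)$ with $\|u(-1)\|=1$ and $\|u(T)\|\ge\frac12\|\mathcal S_k(T,-1)\|$. By Proposition \ref{decay}(1), for each fixed $t\in(-1,T)$,
\[
\|u(t)\|\le\|\mathcal S_k(t,-1)\|\le\exp\Big(k^\beta\Big(\mu_*\int_t^T|U|^\beta+o(1)\Big)\Big)\|u(T)\|.
\]
Given $t_0\in[0,T]$, choose $m>0$ with $m^\beta<\kappa(t_0)$, and a small $\delta$, such that Proposition \ref{screen} applies and $\int_{t_0-3\delta}^T|U|^\beta<\Gamma_-m^\beta$. Then
\[
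\|u_y(1,\cdot)\|_{L^2(t_0-\delta,t_0+\delta)}=o(\|u(T)\|).
\]
Finitely many of these intervals cover $[0,T]$. Hence \eqref{obsk} fails.

\emph{Step 3. Proof of (2) for $q=1$.} Here $\Gamma_-=1/(d\mu_1)$, and the hypothesis forces $U\ne0$ on $[0,T]$. By \eqref{gauss}, the function
\[
G(y,t)=y^{1-\alpha}\exp\Big(-\theta(t)y^d-d\mu_1\int_0^t\theta\Big)
\]
solves the differential equation in \eqref{mode} if $\theta'=\im kU-d^2\theta^2$. Let $\theta_*=\sqrt{\im kU}/d$, with the principal root, and take $\theta(0)=\theta_*(0)$. The difference $\vartheta=\theta-\theta_*$ solves
\[
\vartheta'=-d^2(2\theta_*+\vartheta)\vartheta-\theta_*'.
\]
As $\Real\theta_*\ge c\sqrt k$ and $|\theta_*'|\le C\sqrt k$, a continuity argument gives $|\vartheta|\le C$ on $[0,T]$ for large $k$. Therefore, uniformly in $t\in[0,T]$,
\[
\frac{|G(1,t)|}{\|G(T)\|_{L^2(0,1)}}\le k^C\exp\Big(\frac{\sqrt k}{\sqrt2\,d}\Big(d\mu_1\int_t^T|U|^{1/2}-|U(t)|^{1/2}\Big)\Big)\le e^{-c\sqrt k}.
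\]
Put $\ell=\sup_t|G(1,t)|$. The function $\widetilde G=G-G(1,t)y^{1-\alpha}$ satisfies both Dirichlet conditions. It solves \eqref{mode} with a source of size $O(k\ell)$, and $\widetilde G_y(1,t)=O(k\ell)$. Let $u$ be the exact solution with $u(0)=\widetilde G(0)$. By contractivity and maximal regularity, $u-\widetilde G=O(k^2\ell)$ in $C_tL^2\cap L^2_t\Dom\A$. Hence
\[
\|u_y(1,\cdot)\|_{L^2(0,T)}\le Ck^2\ell=o(\|u(T)\|),
\]
and \eqref{obsk} fails.
\end{proof}

For non-integer $q$ the constants play no role, and the endpoint $T=T^*$ can also be decided.

\begin{theorem}\label{T2}
Assume \eqref{H}, and suppose that $q=\gamma/(2-\alpha)$ is not an integer. Then \eqref{main} is observable in time $T>0$ if and only if $U$ has a zero of order greater than $q-1$ in $[0,T)$.

In particular, for $\gamma=2$ and $0<\alpha<1$, it is observable in time $T$ if and only if $U$ vanishes somewhere in $[0,T)$.
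\end{theorem}

\begin{proof}
At such a zero $\kappa=0$, and Theorem \ref{T1}(1) applies. Suppose there is no such zero, so that $\kappa=\infty$ on $[0,T)$. If $U(T)\ne0$, Theorem \ref{T1}(2) applies. It remains to treat a zero at $T$, of some order $n$.

Take the solutions of Proposition \ref{decay}(2), with $b=T$ and a negative initial time. Thus
\[
\|u(T)\|=1,\qquad\|u(t)\|\le C_1e^{\sigma(t)},\qquad\sigma(t)=C_1\int_t^T|kU|^\beta.
\]
Fix $\delta<T/3$ such that $|U|$ is positive and decreasing on $[a,T)$, where $a=T-3\delta$.

\emph{Step 1. The interval $(0,T-\delta)$.} Near each point of $[0,T-\delta]$, Proposition \ref{screen} applies with $m$ as large as we please. Since $\|u\|\le e^{Ck^\beta}$, a finite covering gives $\|u_y(1,\cdot)\|_{L^2(0,T-\delta)}\to0$.

\emph{Step 2. The interval $(T-\delta,T)$.} Apply Lemma \ref{deform} on $[a,T]$ with
\[
\e=\e_0,\qquad s=\sigma+(\log k)^2,\qquad r=\sgn U(a)\cdot\min\{1,k^\beta(t-a)\}.
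\]
By \eqref{E}, the function $F=e^{-2\sigma}E$ satisfies $F(a)\le e^{Ck^\beta}$ and $F'\le\Lambda F+C\sqrt k$, where
\[
\Lambda=2C_1|kU|^\beta-c_2\sqrt\nu+C_2\big(1+\e^2r'^2+s^2\mathbf 1_{\{\nu<C_2s^2\}}\big).
\]
On $[a,a+k^{-\beta}]$ the positive part of $\Lambda$ has integral $O(k^\beta)$. Afterwards $r'=0$ and $\nu=\e k|U|$. Since $\beta<1/2$, there
\[
2C_1|kU|^\beta-c_2\sqrt\nu\le C-\tfrac12c_2\sqrt\nu.
\]
As $|U|$ decreases, $s\le C|kU|^\beta+(\log k)^2$. So for $t>a+k^{-\beta}$, the inequality $\nu<C_2s^2$ forces $k|U|\le C(\log k)^4$. This happens on a set of measure $O(k^{-1/(2n)})$, on which $s^2\le C(\log k)^4$. Its contribution to $\int\Lambda$ is therefore bounded.

It follows that, for $t\ge a+\delta$ and large $k$,
\[
\int_{t'}^t\Lambda\le C\quad(a\le t'\le t),\qquad\int_a^t\Lambda\le-c\sqrt k.
\]
Gronwall's lemma gives $F\le C\sqrt k$ on $[a+\delta,T]$. By \eqref{trace},
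\[
\int_{T-\delta}^T|u_y(1,t)|^2\df t\le k^Ce^{-2(\log k)^2}\to0.
\]
Together with Step 1, this contradicts \eqref{obsk}.

The last assertion of the theorem holds because $1<2/(2-\alpha)<2$.
\end{proof}

\begin{remark}
(1) Let $q=1$, $\Gamma=\frac1{(2-\alpha)(3-2\alpha)}$ and $U=e^{2\lambda t}$. Then \eqref{Tstar} gives $T^*=\lambda^{-1}\log(1+\lambda\Gamma)$ for $\lambda>-1/\Gamma$, with the value $\Gamma$ at $\lambda=0$. For $\lambda\le-1/\Gamma$ it gives $T^*=\infty$. So a flow that slows down without stopping can destroy observability for all times.

(2) For integers $q\ge2$ we do not know whether one can take $\Gamma_-=\Gamma_+$. For integer $q$ we do not decide the case $T=T^*$. We also do not treat $\gamma<2-\alpha$, or amplitudes that are rough or have zeros of infinite order.
\end{remark}

\end{document}
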